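# Undecidability of Structural Routability for Ten-Pairs Networks with Finite- and Infinite-Capacity Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $n$ source-sink pairs is *structurally routable* if, for all source signals and channel capacities, whatever coding can deliver can also be delivered by a multicommodity flow. Nair introduced a sufficient condition for this, downward dominance, and asked for a more general or tight one. This paper shows that no algorithmically verifiable condition can be tight, even for acyclic networks with $n$ fixed at ten. The model is Nair's: decoding is errorless, sources are independent, and a structure may declare some arcs to have infinite capacity. The construction uses such arcs. It converts any linear entropy inequality with integer coefficients into a ten-pairs structure. The structure is routable if the inequality is valid, and a linear code beats routing on it if the inequality has a linear counterexample. Undecidability then follows from a recent theorem of Chen.

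## 1 Introduction

The simplest way to serve $n$ source-sink pairs over a shared network is to route their data as a multicommodity flow. Coding at the nodes can do better [1], but on some topologies it never does. Directed cycles are a well-known example [8, 10].

Nair [13] proposed to identify such topologies without reference to capacities or source statistics. He introduced a sufficient condition called *downward dominance*, which can be checked by a finite search, and left open the problem of finding a more general or tight condition. A sufficient condition for routing to be optimal in acyclic networks was later given in [12].

When capacities are prescribed, strong negative results are known. Chan and Grant [4] encoded entropy functions in link capacities. Li [11] proved that solvability of a network coding problem is undecidable. Kamath, Tse and Wang [9] showed that two pairs are as hard as any number of pairs. Recently, Chen [5] proved that validity of a single linear information inequality is undecidable; see also [16].

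These results do not settle the structural question. The network reductions rely on chosen capacities to force each gadget to behave as intended. Once every capacity may vary, gadgets can be bypassed, and a coding gain anywhere in the network decides the answer. Quantifying over more data can even make a problem easy: for undirected graphs with both capacities and terminals left free, the existence of a coding gain is decidable [17]. It is therefore natural to hope for a tight condition for each fixed $n$.

The main result (Thms. 4.1 and 4.2) rules this out for every $n\ge 10$ in the model of [13]. Any sufficient condition that an algorithm can verify must miss some routable acyclic ten-pairs structure, and such a structure can be computed from the algorithm. The structures used all have essentially the same, very simple, flow problem.

The difficulty is that ten sinks supply only a bounded number of decoding constraints, whereas an inequality may have arbitrarily many terms. Two devices overcome this. First, one chain of relays collects all the terms of the inequality into two joint entropies, with an error that grows with their number. Second, another chain divides the resulting estimate, error included, by its own length.

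Several ingredients are borrowed. The cycle of side information in Def. 4.2, and the bound that holds when it is broken, come from index coding [2]. Masks that transfer information between copies appear in [4, 5], and Chen's proof also controls accumulated errors by discounting them. In the linear case, the two chains are strings of the kind found in the four-subspace problem [7] and in subspace alignment chains [14].

### 1.1 Notation and Basic Terminology

- The set $\{i,\ldots,j\}$ is written $[i:j]$. A set used as a subscript denotes the corresponding tuple.
- All random variables (rv's) are discrete. Entropy and mutual information are written $\mathrm H[\cdot]$ and $\mathrm I[\cdot\,;\cdot]$.
- For a process $S$, the lower and upper limits of $\mathrm H[S(0:t)]/(t+1)$ are $\mathrm H_\infty[S]$ and $\mathrm H^\infty[S]$.
- A set is *computably enumerable (c.e.)* if some algorithm lists its members. Every decidable set is c.e.

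The following fact is used repeatedly. If $B$ is a function of $(A,U)$, then
$$\mathrm H[B]=\mathrm H[B|U]+\mathrm I[B;U]\le \mathrm H[A]+\mathrm I[B;U].\tag{1}$$

## 2 Problem Formulation

The model is that of [13], restricted to acyclic networks. An *$n$-pairs structure* $\Sigma$ consists of a connected, simple, acyclic digraph, a partition of its arcs into a finite-capacity set $\mathbf A_{\mathrm f}$ and an infinite-capacity set $\mathbf A_\infty$, and pairs $(\sigma_i,\tau_i)$, $i\in[1:n]$, of distinct vertices. The arcs in $\mathbf A_{\mathrm f}$ are called *finite*.

Each source $\sigma_i$ is incident with a single arc, which leaves it and lies in $\mathbf A_\infty$. Each sink $\tau_i$ is incident with a single arc, which enters it. A path from $\sigma_i$ to $\tau_i$ is an *$i$-path*, and at least one is assumed to exist.

The source signals $X_1,\ldots,X_n$ are mutually independent processes with $\mathrm H_\infty[X_i]>0$. Each finite arc $\alpha$ has a capacity $c_\alpha>0$.

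**Definition 2.1 (Achievability [13]).** The pair $(X,c)$ is *achievable* if there are a block length $N$ and a process $S_\alpha$ on each arc such that:

1. the arc leaving $\sigma_i$ carries $X_i$;
2. on every other arc, $S_\alpha(t)$ is determined by $t$ and the signals entering its tail up to time $t$;
3. for every $j\ge1$, the arc entering $\tau_i$ carries $X_i((j-1)N:jN-1)$ at time $jN-1$;
4. $\mathrm H^\infty[S_\alpha]\le c_\alpha$ on every finite arc. ◊

Given demands $\rho_i\ge0$, a *$(\rho,c)$-flow* assigns nonnegative weights to the $i$-paths, with total $\rho_i$ for each $i$, so that each finite arc $\alpha$ carries total weight at most $c_\alpha$.

**Definition 2.2 (Structural Routability).** A structure is *structurally routable* if every achievable $(X,c)$ admits a $(\rho,c)$-flow with $\rho_i=\mathrm H_\infty[X_i]$. ◊

**Remarks:** On acyclic digraphs, the second condition of Def. 2.1 is equivalent to the setwise causality of [13]. As in [13], the set $\mathbf A_\infty$ is part of the structure, and only the capacities on $\mathbf A_{\mathrm f}$ vary.

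## 3 Preliminary Notions

It is convenient first to remove time from the problem.

**Definition 3.1 (Codes).** A *code* places an rv $S_\alpha$ on each arc, as follows. The source arcs carry independent, possibly constant, rv's $X_i$ of finite entropy. Every other $S_\alpha$ is a function of the rv's entering its tail, and the arc entering $\tau_i$ carries $X_i$.

The code *beats routing* if there is no flow with demands $\mathrm H[X_i]$ and capacities $\mathrm H[S_\alpha]$. It is *$\mathbb F$-linear*, for a finite field $\mathbb F$, if the sources are uniform on $\mathbb F$-vector spaces and all the functions are linear. ◊

**Lemma 3.1.** *Suppose that every $i$-path of $\Sigma$ contains a finite arc, for every $i$.*

1. *If no code beats routing, then $\Sigma$ is structurally routable.*
2. *If a code with nonconstant sources beats routing, then $\Sigma$ is not structurally routable.*

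*Proof.* The pairs $(\rho,c)$ admitting a flow form a polyhedral cone. This cone is closed, and membership is preserved by lowering demands or raising capacities.

For the first part, take a solution as in Def. 2.1 and put $t=jN-1$. The block $X_i(0:t)$ is determined by the other source blocks and the blocks on the finite arcs. By independence, its entropy is at most the total entropy on the finite arcs, which is finite. Thus the blocks $S_\alpha(0:t)$ form a code, and a flow exists for their entropies. Divide by $t+1$, let $j\to\infty$, and use closedness and monotonicity.

For the second part, apply the code to independent source values at each time, with $c_\alpha=\mathrm H[S_\alpha]+\varepsilon$. For small $\varepsilon>0$ there is still no flow. ∎

**Definition 3.2 (Entropy Forms).** An *entropy form* is given by subsets $P_1,\ldots,P_m,Q_1,\ldots,Q_m$ of $[1:k]$, with $m,k\ge1$. Its value on a set function $h$ is
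$$\Phi(h)=\sum_{i=1}^m h(P_i)-\sum_{i=1}^m h(Q_i).$$
The form is *valid* if $\Phi(h)\ge0$ whenever $h(I)=\mathrm H[Z_I]$ for finite-valued rv's $Z_1,\ldots,Z_k$. It *fails over* $\mathbb F$ if $\Phi(h)<0$ for $h(I)=\dim\sum_{v\in I}V_v$, where $V_1,\ldots,V_k$ are subspaces of some finite-dimensional $\mathbb F$-vector space. ◊

**Remarks:** Every integer combination of joint entropies can be written in this way, by repeating sets and padding with empty ones. A valid form is also nonnegative on countably-valued rv's of finite entropy. To see this, merge all values outside a growing finite set and pass to the limit.

The only deep result needed from elsewhere is the following.

**Theorem 3.1 (Chen [5, Thm. 2 and Sects. 2–4]).** *From any Turing machine one can compute an entropy form that is valid if the machine never halts, and fails over $\mathbb F_2$ if it halts.*

## 4 Main Result

Fix an entropy form $\Phi$ and put $L=m(m+2)$. The structure is built around the following auxiliary digraph.

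**Definition 4.1 (Relay Graph).** The *relay graph* has three *inputs* $W_1,W_2,W_3$. Let $U_j$ denote the two inputs other than $W_j$. The remaining vertices are *relays*, each with a *colour* in $[1:5]$. They are listed below, with $v$ ranging over $[1:k]$ unless stated otherwise. The symbol $\hat x_{t,v}$ means $z_{t,v}$ when that relay exists, and $x_{t,v}$ otherwise.

| Relay | Range | Parents | Colour |
|---|---|---|---|
| $x_{1,v}$ | | $W_1,W_2,W_3$ | 1 |
| $z_{t,v}$ | $t\in[1:m],\ v\in P_t$ | $x_{t,v}$ | 5 |
| $y_{t,v}$ | $t\in[1:2m]$ | $\hat x_{t,v},\ U_2$ | 4 |
| $x_{t+1,v}$ | $t\in[1:2m]$ | $y_{t,v},\ U_1$ | 2 if $t=m$, else 1 |
| $r$ | | $U_3$ and all $x_{m+1+i,v}$ with $i\in[1:m]$, $v\in Q_i$ | 5 |
| $a_1$ | | $W_1,W_2,W_3$ | 3 |
| $b_t$ | $t\in[1:L]$ | $a_t,\ U_3$ | 5 |
| $a_{t+1}$ | $t\in[1:L]$ | $b_t,\ U_1$ | 3 |
| $d_q$ | $q\in[1:4]$ | $W_1,W_2,W_3$ | $q$ |

The relay $a_{L+1}$ is abbreviated to $a$. ◊

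**Definition 4.2 (The Structure $\Sigma(\Phi)$).** There are ten pairs, named after their sources:
$$G_0,G_1,\ldots,G_5,\quad K,\quad W_1,W_2,W_3.$$
Each pair $i$ has vertices $s_i,t_i$ and infinite-capacity arcs $(\sigma_i,s_i)$ and $(t_i,\tau_i)$. The finite arcs are two arcs $e,e'$, together with one arc for each relay, which bears the relay's name and colour. Each finite arc has its own new tail and head.

A source $i$ *feeds* a vertex if an infinite-capacity arc leads to that vertex from $s_i$. A finite arc feeds a vertex if such an arc leads to it from the finite arc's head. All remaining arcs are given by the table below.

| Vertex | Sources feeding it | Finite arcs feeding it |
|---|---|---|
| tail of a relay | $G_1,\ldots,G_5$ and its parent inputs | its parent relays |
| tail of $e$ | $G_0,\ldots,G_5$ | none |
| tail of $e'$ | $G_0,K,W_3$ | none |
| $t_{G_0}$ | $K$ | $e,e'$ |
| $t_{G_q}$, $q\in[1:5]$ | $G_{q-1}$ | $e$ and all relays of colour $q$ |
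| $t_K$ | $W_1,W_2,G_1,\ldots,G_5$ | $e',r,a$ |
| $t_{W_1}$ | $W_2,W_3$ | $d_1,d_2,d_3$ |
| $t_{W_2}$ | $W_1,W_3$ | $d_4$ |
| $t_{W_3}$ | $G_5$ | $e,e'$ |

◊

This digraph is connected, simple and acyclic. To describe its flows, define
$$\Gamma(G_0)=\{e,e'\},\qquad \Gamma(G_q)=\{e\}\cup\{\text{relays of colour }q\},\quad q\in[1:5],$$
$$\Gamma(W_1)=\{d_1,d_2,d_3\},\qquad \Gamma(W_2)=\{d_4\},\qquad \Gamma(W_3)=\Gamma(K)=\{e'\}.$$
For a set $J$ of pairs, let $\Gamma(J)$ be the union of the corresponding sets.

**Lemma 4.1 (Flows).** *A $(\rho,c)$-flow exists on $\Sigma(\Phi)$ iff*
$$\sum_{i\in J}\rho_i\le\sum_{\alpha\in\Gamma(J)}c_\alpha\quad\text{for every set }J\text{ of pairs}.\tag{2}$$

*Proof.* Every $i$-path contains an arc of $\Gamma(i)$. This is read from the last six rows of the table, noting that $K$ reaches no relay and $W_3$ does not reach $e$. Hence (2) is necessary.

Conversely, each arc of $\Gamma(i)$ is the only finite arc on some $i$-path. It therefore suffices to split each $\rho_i$ among the arcs of $\Gamma(i)$ within their capacities. By the max-flow min-cut theorem, this is possible under (2). ∎

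**Remark:** The inequalities (2) involve only the capacities of $e,e',d_1,\ldots,d_4$ and the total remaining capacity of each colour. In these eleven quantities they do not depend on $\Phi$.

**Theorem 4.1 (Ten Pairs Encode Any Entropy Form).** *For every entropy form $\Phi$, the acyclic ten-pairs structure $\Sigma(\Phi)$ has the following properties.*

1. *If $\Phi$ is valid, then $\Sigma(\Phi)$ is structurally routable.*
2. *For each finite field $\mathbb F$, some $\mathbb F$-linear code beats routing on $\Sigma(\Phi)$ iff $\Phi$ fails over $\mathbb F$. In that case $\Sigma(\Phi)$ is not structurally routable.*

The proof is given in Sect. 5. Its main consequence is as follows.

**Theorem 4.2 (No Tight Verifiable Condition).** *Fix $n\ge10$, and consider acyclic $n$-pairs structures in which interior arcs may have infinite capacity. The structurally routable ones do not form a c.e. set, so structural routability is undecidable. Moreover, from any algorithm that lists only routable structures of this kind, one can compute a routable structure of this kind that it never lists.*

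*Proof.* First let $n=10$. Theorems 3.1 and 4.1 computably assign to each Turing machine a structure that is routable iff the machine never halts. Given a listing algorithm, Kleene's recursion theorem effectively supplies a machine that builds its own structure and halts iff that structure is listed. If it halted, a nonroutable structure would have been listed. So it never halts, and its structure is routable and unlisted. Both assertions follow.

For $n>10$, add pairs one at a time. Give each a new path $\sigma_i,s_i,t_i,\tau_i$ whose middle arc is finite, and let $G_0$ feed $t_i$ to keep the digraph connected. The new source reaches no other sink. By independence, its entropy rate is at most the capacity of its own finite arc. Structural routability is therefore unaffected. ∎

**Remark:** The theorem applies to every condition for which finite certificates can be checked mechanically. It also excludes a characterisation by finitely many forbidden substructures, under any decidable notion of containment.

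## 5 Proof of Theorem 4.1

The possible advantage of coding is controlled by one quantity attached to the relay graph.

**Definition 5.1 (Assignments and Defect).** An *assignment* places independent rv's of finite entropy on the three inputs, and on each relay an rv that is a function of those on its parents. A vertex and its rv share the same symbol. Let $M_q$ be the tuple of all relays of colour $q$. The *defect* of the assignment is
$$\Delta=\sum_{q=1}^5\mathrm H[M_q]-\mathrm H[M_1,M_2,M_3|U_1]-\mathrm H[M_4|U_2]-\mathrm H[r,a|U_3].\tag{3}$$
◊

Section 5.1 bounds the defect in terms of $\Phi$. Section 5.2 shows that nonnegative defects yield a flow. Section 5.3 constructs a code when $\Phi$ fails over a field.

### 5.1 A Lower Bound on the Defect

**Lemma 5.1.** *Every assignment satisfies $L\Delta\ge\Phi(h)$, where $h(I)=\mathrm H[(x_{m+1,v})_{v\in I}]$.*

*Proof.* Let $z$ be the tuple of all $z_{t,v}$. It is both a subtuple of $M_5$ and a function of $M_1$. Define the nonnegative quantities
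$$\begin{aligned}
\delta&=\mathrm I[M_2;U_1]+\mathrm I[M_1;M_2,U_1]+\mathrm I[M_4;U_2],\\
\eta&=\mathrm I[z;U_3]+\mathrm H[M_5|r,a,U_3],\\
\gamma&=\mathrm I[M_3;M_1,M_2,U_1]+\mathrm I[M_5;U_3|z],\\
\beta&=\mathrm H[a|M_5,U_3].
\end{aligned}$$
Since $r$ belongs to $M_5$, expanding $\mathrm H[M_5,a|U_3]$ in two ways gives
$$\mathrm H[r,a|U_3]+\mathrm H[M_5|r,a,U_3]=\mathrm H[M_5|U_3]+\beta.$$
Also $\mathrm I[M_5;U_3]=\mathrm I[z;U_3]+\mathrm I[M_5;U_3|z]$. Applying the chain rule to the other terms of (3) now yields
$$\Delta=\delta+\eta+\gamma-\beta.\tag{4}$$

*Step 1: shifting along the first chain.* For $\Lambda\subseteq[1:2m]\times[1:k]$, put $\Lambda^+=\{(t+1,v):(t,v)\in\Lambda\}$. By (1),
$$\mathrm H[y_\Lambda]\le\mathrm H[\hat x_\Lambda]+\mathrm I[M_4;U_2],\qquad
\mathrm H[x_{\Lambda^+}]\le\mathrm H[y_\Lambda]+\mathrm I[M_1,M_2;U_1].$$
The two mutual informations sum to at most $\delta$. As $\hat x_\Lambda$ is a function of $x_\Lambda$,
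$$\mathrm H[x_{\Lambda^+}]\le\mathrm H[\hat x_\Lambda]+\delta\le \mathrm H[x_\Lambda]+\delta.\tag{5}$$

*Step 2: the negative terms of $\Phi$.* Applying (5) $i$ times gives
$$\mathrm H[(x_{m+1+i,v})_{v\in Q_i}]\le h(Q_i)+i\delta.$$
The relay $r$ is a function of these $m$ tuples and $U_3$, so
$$\mathrm H[r|U_3]\le\sum_{i=1}^m h(Q_i)+m^2\delta.\tag{6}$$

*Step 3: the positive terms of $\Phi$.* For $j\in[0:m]$, let
$$\Lambda_j=\{(i+j,v):1\le i\le m-j,\ v\in P_i\}.$$
Then $\hat x_{\Lambda_0}=z$ and $\Lambda_m=\emptyset$. For $j<m$,
$$\Lambda_j^+=\Lambda_{j+1}\cup\big(\{m+1\}\times P_{m-j}\big).$$
The $x$-relays indexed by the first part have colour 1, and those indexed by the second have colour 2. Since $\mathrm I[M_1;M_2]\le\delta$, (5) gives
$$\mathrm H[\hat x_{\Lambda_j}]+\delta\ \ge\ \mathrm H[x_{\Lambda_j^+}]\ \ge\ \mathrm H[\hat x_{\Lambda_{j+1}}]+h(P_{m-j})-\delta.$$
Summing over $j\in[0:m-1]$,
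$$\mathrm H[z]\ge\sum_{i=1}^m h(P_i)-2m\delta.\tag{7}$$

*Step 4: the second chain.* For $t\in[1:L]$, let
$$g_t=\mathrm H[b_{[t:L]},a\,|\,z,U_3].$$
Both $b_{[t:L]}$ and $z$ are subtuples of $M_5$, so
$$g_t\ge\mathrm H[b_{[t:L]}|z,U_3]+\beta\ge\mathrm H[b_{[t:L]}|z]-\mathrm I[M_5;U_3|z]+\beta.$$
Next, $z$ is a function of $M_1$, and $a_{[t+1:L+1]}$ is a function of $(b_{[t:L]},U_1)$. Hence
$$\mathrm H[b_{[t:L]}|z]\ge\mathrm H[a_{[t+1:L+1]}|M_1,M_2,U_1]\ge\mathrm H[a_{[t+1:L+1]}]-\mathrm I[M_3;M_1,M_2,U_1].$$
Together these give
$$g_t\ge\mathrm H[a_{[t+1:L+1]}]+\beta-\gamma.$$
For $t<L$, the entropy on the right is at least $g_{t+1}$, because $(b_{[t+1:L]},a)$ is a function of $(a_{[t+1:L+1]},U_3)$. For $t=L$ it equals $\mathrm H[a]$. Therefore
$$g_1\ge\mathrm H[a]+L(\beta-\gamma).\tag{8}$$

On the other hand,
$$\begin{aligned}
g_1&\le\mathrm H[M_5,a|U_3]-\mathrm H[z|U_3]\\
&=\mathrm H[r,a|U_3]-\mathrm H[z]+\eta\\
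&\le\mathrm H[a]+\mathrm H[r|U_3]-\mathrm H[z]+\eta.
\end{aligned}\tag{9}$$
Combining (6)–(9), and recalling that $L=m^2+2m\ge1$,
$$L(\beta-\gamma)\le-\Phi(h)+L\delta+\eta\le-\Phi(h)+L(\delta+\eta).$$
By (4), this is the assertion. ∎

### 5.2 Existence of a Flow

Suppose that $\Phi$ is valid, so that every assignment has $\Delta\ge0$ by Lemma 5.1. In view of Lemmas 3.1 and 4.1, it suffices to prove that every code satisfies
$$\sum_{i\in J}\mathrm H[X_i]\le\sum_{\alpha\in\Gamma(J)}\mathrm H[S_\alpha]\tag{10}$$
for every set $J$ of pairs.

Conditioning on the sources outside $J$ leaves the left side unchanged and does not increase the right side on average. Those sources may therefore be assumed constant.

Write $G=(G_1,\ldots,G_5)$, which excludes $G_0$, and $W=(W_1,W_2,W_3)$. Let $E,E'$ be the signals on $e,e'$. Denote the relay signals by their names, and their colour tuples by $M_q$. Then $E$ is a function of $(G_0,G)$, $E'$ is a function of $(G_0,K,W_3)$, and each relay signal is a function of $(G,W)$.

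Three consequences of decodability are needed. First, $G_q$ is determined by $(E,G_{q-1},M_q)$ for $q\in[1:5]$, so
$$\mathrm H[G_q|E,G_{q-1}]=\mathrm I[G_q;M_q|E,G_{q-1}]\le\mathrm I[G_0,G;M_q]=\mathrm I[G;M_q].\tag{11}$$
Second, by decoding at $t_{W_1}$ and $t_{W_2}$ and the independence of the sources,
$$\mathrm H[W_1]\le\mathrm H[d_1,d_2,d_3|U_1,G],\qquad \mathrm H[W_2]\le\mathrm H[d_4|U_2,G].\tag{12}$$
Third, $K$ is determined by $(E',W,G)$, while $(K,E',W_3)$ is independent of $(U_3,G)$. Thus
$$\mathrm H[K|E',W_3]=0.\tag{13}$$

#### 5.2.1 First Case: One of $G_0,\ldots,G_5$ Is Not in $J$

Arrange eight of the sources in the cyclic order
$$G_0,\ G_1,\ \ldots,\ G_5,\ W_3,\ K.$$
Consider the entropy of each given its predecessor and $(E,E')$. For $G_q\in J$ with $q\ge1$, it is bounded by (11). In all other instances it is zero: by decoding for $G_0$ and $W_3$, by (13) for $K$, and trivially for a constant source.

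One of $G_0,\ldots,G_5$ is constant. Starting the chain rule there gives
$$\mathrm H[G_0,G,W_3,K]\le\mathrm H[E]+\mathrm H[E']+\sum_{q\ge1:\ G_q\in J}\mathrm I[G;M_q].\tag{14}$$
Here $E$ is constant unless $e\in\Gamma(J)$, and $E'$ is constant unless $e'\in\Gamma(J)$. Applying (12) to those of $W_1,W_2$ that lie in $J$ gives
$$\mathrm H[W_1]+\mathrm H[W_2]\le\sum_{q\le4:\ d_q\in\Gamma(J)}\mathrm H[d_q|G].\tag{15}$$

Add (14) and (15), and collect the terms of colour $q$. If $G_q\in J$, they total at most
$$\mathrm I[G;M_q]+\mathrm H[M_q|G]=\mathrm H[M_q],$$
and every arc of that colour lies in $\Gamma(J)$. If $G_q\notin J$, the only possible term is $\mathrm H[d_q|G]\le\mathrm H[d_q]$, and it occurs only when $d_q\in\Gamma(J)$. Subadditivity of entropy now gives (10).

#### 5.2.2 Second Case: All of $G_0,\ldots,G_5$ Are in $J$

In this case $\Gamma(J)=\mathbf A_{\mathrm f}$. By the chain rule and (11),
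$$\mathrm H[G_0,G]\le\mathrm H[E]+\mathrm H[G_0|E]+\sum_{q=1}^5\mathrm I[G;M_q].\tag{16}$$
The source $G_0$ is determined by $(E,E',K)$, and $W_3$ by $(E',G_0,G)$. Hence
$$\begin{aligned}
\mathrm H[G_0|E]&\le\mathrm I[G_0,G;E',K]\\
&=\mathrm H[E'|K]-\mathrm H[E'|K,G_0,G]\\
&\le\mathrm H[E'|K]-\mathrm H[W_3].
\end{aligned}\tag{17}$$

Put $Y=(r,a,U_3,G)$. The source $K$ is independent of $Y$ and determined by $(E',Y)$, so
$$\mathrm H[E']\ge\mathrm H[E',K|Y]=\mathrm H[K]+\mathrm H[E'|K]-\mathrm I[E';Y|K].\tag{18}$$
Since $(G_0,K)$ is independent of $(W_3,Y)$,
$$\mathrm I[E';Y|K]\le\mathrm I[G_0,W_3;Y|K]=\mathrm I[W_3;Y]=\mathrm H[r,a|U_3,G].\tag{19}$$

Combining (12) with (16)–(19) yields
$$\begin{aligned}
\sum_i\mathrm H[X_i]\le{}&\mathrm H[E]+\mathrm H[E']+\sum_{q=1}^5\mathrm I[G;M_q]\\
&+\mathrm H[M_1,M_2,M_3|U_1,G]+\mathrm H[M_4|U_2,G]+\mathrm H[r,a|U_3,G].
\end{aligned}$$
Given any value of $G$, the relay signals form an assignment, and its defect is nonnegative. Averaging over $G$ shows that the second line is at most $\sum_q\mathrm H[M_q|G]$. Therefore
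$$\sum_i\mathrm H[X_i]\le\mathrm H[E]+\mathrm H[E']+\sum_{q=1}^5\mathrm H[M_q],$$
which implies (10). This proves the first part of Thm. 4.1.

#### 5.2.3 Linear Codes

The validity of $\Phi$ was used only for the functions $h$ that Lemma 5.1 associates with a code after some sources have been fixed. If the code is $\mathbb F$-linear, the signals are then affine functions of a uniform vector. Each such $h$ is consequently $\log|\mathbb F|$ times the rank function of a family of subspaces. Hence no $\mathbb F$-linear code beats routing unless $\Phi$ fails over $\mathbb F$.

### 5.3 A Code that Beats Routing

Suppose that $\Phi$ takes the value $-\kappa<0$ on some family of $\mathbb F$-subspaces. The direct sum of $L$ copies gives subspaces $V_1,\ldots,V_k$ of a space $V$ on which $\Phi$ equals $-L\kappa$.

*The subspaces.* Let $\Omega$ be the direct sum of copies $V^x_t$ ($t\in[1:2m+1]$) and $V^y_t$ ($t\in[1:2m]$) of $V$, and copies $V^a_t$ ($t\in[1:L+1]$) and $V^b_t$ ($t\in[1:L]$) of $\mathbb F^\kappa$. Attach a subspace $\Omega(\nu)$ to each relay $\nu$ as follows.

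- The relays $x_{t,v}$ and $z_{t,v}$ receive the copy of $V_v$ in $V^x_t$, and $y_{t,v}$ receives the copy in $V^y_t$.
- The relays $a_t$ and $b_t$ receive $V^a_t$ and $V^b_t$.
- Write $d_5=r$. For $q\in[1:5]$, the relay $d_q$ receives the sum $\Omega_q$ of the subspaces attached to the other relays of colour $q$.

Let $T$ be the sum of the subspaces attached to the parent relays of $r$. Then
$$\dim\Omega_5=\sum_{i=1}^m\dim\sum_{v\in P_i}V_v+L\kappa=\sum_{i=1}^m\dim\sum_{v\in Q_i}V_v=\dim T.$$
Choose an isomorphism $\theta:\Omega_5\to T$, and put
$$B_1=\Omega_1\oplus\Omega_2\oplus\Omega_3,\qquad B_2=\Omega_4,\qquad B_3=\Omega_5\oplus V^a_{L+1}.$$

A *difference* between two copies means a vector of one minus the corresponding vector of the other. Consider three subspaces:

1. the span of the differences between $V^x_{t+1}$ and $V^y_t$, and between $V^a_{t+1}$ and $V^b_t$;
2. the span of the differences between $V^y_t$ and $V^x_t$;
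3. the span of the differences between $V^b_t$ and $V^a_t$, together with all $u-\theta u$ for $u\in\Omega_5$.

The $j$-th of these meets $B_j$ only in zero. For $j=1$, inspect the components in the $V^y_t$ and $V^b_t$. For $j=2$, inspect those in the $V^x_t$. For $j=3$, inspect those in $V^a_1,\ldots,V^a_L$ and in the $V^x_t$ with $t>m+1$, and use the injectivity of $\theta$. The $j$-th subspace can therefore be enlarged to a subspace $R_j$ with
$$\Omega=B_j\oplus R_j.$$

*The relay values.* Let $W_j$ be a uniformly random linear functional on $\Omega$ vanishing on $R_j$, independently for $j=1,2,3$. Then $W_j$ is determined by its restriction to $B_j$, and consists of $\dim B_j$ symbols of $\mathbb F$.

Put $\omega=W_1+W_2+W_3$, and let the *value* of relay $\nu$ be the restriction of $\omega$ to $\Omega(\nu)$. The inputs $U_j$ determine $\omega$ on $R_j$. If the parent inputs of a relay are exactly $U_j$, then by construction its subspace lies in the sum of $R_j$ and the subspaces of its parent relays. Every other relay either copies its parent or has all three inputs as parents. So each value is a linear function of the parent inputs and parent values.

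*The code.* Let $K,G'_0,\ldots,G'_5$ be uniform on the same space as $W_3$, and set $G_0=G'_0$. For each relay $\nu\notin\{d_1,\ldots,d_5\}$, take a uniform *mask* in the dual space of $\Omega(\nu)$. All these rv's are independent of each other and of $W$. For $q\ge1$, let $G_q$ consist of $G'_q$ and the masks of colour $q$.

The arcs $d_1,\ldots,d_5$ carry their values. Every other relay arc carries its value plus its mask. This is possible because the tail of each relay knows $G$ and can unmask its parents. The last two finite arcs carry
$$E=(G'_q-G'_{q-1})_{q\in[1:5]},\qquad E'=(W_3+K,\ K+G_0).$$
Feeding arcs simply forward their signals. Decoding proceeds as follows.

- For $q\ge1$, the vertex $t_{G_q}$ reads $\omega$ on $\Omega_q$ from $d_q$. This gives all values of colour $q$, and hence all masks of that colour. It obtains $G'_q$ from $E$ and $G_{q-1}$.
- For $j=1,2$, the vertex $t_{W_j}$ reads $\omega$ on $B_j$ and subtracts the two inputs in $U_j$.
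- The vertex $t_K$ unmasks $a$ and so knows $\omega$ on $B_3$. It obtains $W_3$ in the same way, and then $K$ from $E'$.
- The vertex $t_{G_0}$ subtracts $K$ from $K+G_0$.
- The vertex $t_{W_3}$ obtains $G_0$ from $G_5$ and $E$, and then $K$ and $W_3$ from $E'$.

*The count.* Let $s=\sum_q\dim\Omega_q$ and $w=\dim B_3$, and let $\mu$ be the total number of mask symbols. The finite arcs carry $s+\mu+7w$ symbols in all. The three $W_j$ contain $s+\kappa$ symbols, and the other sources contain $7w+\mu$.

The total source entropy thus exceeds the total entropy on the finite arcs by at least $\kappa\log|\mathbb F|$. This violates (2) with $J$ the set of all pairs, so the code beats routing. All ten sources are nonconstant, since $\kappa\ge1$ and some $V_v$ is nonzero. Lemma 3.1 then shows that $\Sigma(\Phi)$ is not structurally routable, completing the proof of Thm. 4.1. ∎

## 6 Examples

### 6.1 Two Structures with the Same Flows

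Take $k=3$, $m=2$ and
$$\Phi(h)=h(\{1,2\})+h(\{2,3\})-h(\{1,2,3\})-h(\{2\}).$$
Both $\Sigma(\Phi)$ and $\Sigma(-\Phi)$ have 55 finite arcs, with equally many of each colour. By Lemma 4.1, they admit flows for exactly the same demands and capacities, once arcs are matched appropriately.

The form $\Phi$ is a conditional mutual information, so $\Sigma(\Phi)$ is structurally routable. The form $-\Phi$ equals $-1$ when $V_1=V_3$ is a line and $V_2=0$. On $\Sigma(-\Phi)$, a binary linear code therefore delivers one more bit than the finite arcs carry in total.

### 6.2 Non-Shannon and Field-Dependent Forms

Applied to the Zhang–Yeung inequality [15], Thm. 4.1 gives an explicit routable ten-pairs structure.

There are also forms that fail over $\mathbb F_2$ but over no finite field of odd characteristic [3, 6]. Each gives a ten-pairs structure on which a binary linear code beats routing, whereas no linear code over a field of odd characteristic does so at any rates.

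## 7 Conclusion

This paper examined how far structural conditions for routability can be extended in the model of [13]. For each fixed $n\ge10$, every algorithmically verifiable sufficient condition misses some routable acyclic $n$-pairs structure. Downward dominance may be generalised, but no such generalisation can be tight.

Three questions are not settled here. The first is the least $n$ for which undecidability holds. The second is whether it persists for a fixed $n$ when every interior arc must be finite, since the construction depends on infinite-capacity feeding arcs. The third concerns approximation: the relative coding gain in Sect. 5.3 can be arbitrarily small, so the proof does not exclude an algorithm that approximates the worst-case gain of a structure.

## References

1. R. Ahlswede, N. Cai, S.-Y. R. Li, R. W. Yeung. Network information flow. *IEEE Trans. Inf. Theory* 46 (2000).
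2. Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol. Index coding with side information. *IEEE Trans. Inf. Theory* 57 (2011).
3. A. Blasiak, R. Kleinberg, E. Lubetzky. Lexicographic products and the power of non-linear network coding. *Proc. IEEE FOCS* (2011).
4. T. Chan, A. Grant. Dualities between entropy functions and network codes. arXiv:0708.4328.
5. R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918 (2026).
6. R. Dougherty, C. Freiling, K. Zeger. Achievable rate regions for network coding. arXiv:1311.4601.
7. I. M. Gelfand, V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai* 5 (1972).
8. N. J. A. Harvey, R. Kleinberg, A. Rasala Lehman. On the capacity of information networks. *IEEE Trans. Inf. Theory* 52 (2006).
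9. S. Kamath, D. N. C. Tse, C.-C. Wang. Two-unicast is hard. *Proc. IEEE ISIT* (2014).
10. G. Kramer, S. A. Savari. Edge-cut bounds on network coding rates. *J. Network and Systems Management* 14 (2006).
11. C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.
12. C. Meng, M. Chen, A. Markopoulou. On routing-optimal networks for multiple unicasts. arXiv:1401.8244.
13. G. N. Nair. Structural routability of $n$-pairs information networks. In *Information and Control in Networks*, Springer, 215–239 (2014). arXiv:1108.6260.
14. C. Wang, T. Gou, S. A. Jafar. Subspace alignment chains and the degrees of freedom of the three-user MIMO interference channel. *IEEE Trans. Inf. Theory* 60 (2014).
15. Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory* 44 (1998).
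16. *Diophantus Strikes Back: Undecidability of Bag Containment.* arXiv:2612.33121 (2026).
17. *A Graph Minor Characterization of Coding Advantage in Undirected Multiple-Unicast Networks.* arXiv:2612.33547 (2026).
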